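\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{Tight Dimension-free Participation Bounds for Optimal Solution Selection in Over-parameterized Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated optimal solution selection, clients look for the minimizer of a training loss that is best under a secondary objective. We determine how many clients must take part, in the worst case over the dimension and the population size. We assume that the local losses are smooth and convex, that they share a minimizer, and that their average grows with order $\kappa\ge2$ near its solution set. Coming within $\epsilon$ of the optimal secondary value then takes $\Theta(\epsilon^{-\kappa})$ clients for a convex secondary objective, and $\Theta(\epsilon^{-(\kappa-1)})$ clients for a strongly convex one. The lower bounds hold for every protocol, even if the server knows the secondary objective and each contacted client hands over its entire loss function. The hard instances have dimension exponential in a power of $1/\epsilon$. A retuned regularized federated averaging method attains the bounds. For $\kappa=2$, it is known that $\bigO(\log(1/\epsilon))$ clients suffice to approach some minimizer, so selection can require exponentially more participants than training. The main step of the proof embeds a secret-sharing scheme in a linearly regular family of polyhedra.
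\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model with a large population of clients, and typically reaches only a small part of it~\cite{mcmahan}. When the model is over-parameterized, many parameter vectors fit the data of all clients, and one has to choose among them. Ebrahimi, Qiu, Cui, and Yousefian~\cite{source} formulate this task as
\begin{align}\label{eq:problem}
\min_{x\in\R^n}\ f(x):=\tfrac1N\textstyle\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad x\in X_h^*:=\arg\min_{y\in\R^n} h(y),\qquad h:=\tfrac1N\sum_{i=1}^N h_i,
\end{align}
where client $i$ holds an inner-level loss $h_i$ and an outer-level loss $f_i$. Their method, StR-FedAvg, applies federated averaging to $h+\eta f$ and samples clients anew in every round. If $X_h^*$ is weak sharp of order $\kappa>1$, they bound the outer-level error on both sides by $\epsilon$ after $\bigO(\epsilon^{-4\kappa})$ rounds for convex $f$, and after $\bigO(\epsilon^{-3\kappa})$ rounds for strongly convex $f$. These bounds do not grow with $n$ or $N$.

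The contrast with training is large. If the local losses share a minimizer and $\kappa=2$, then $\bigO(\log(1/\epsilon))$ random clients bring the model within $\epsilon$ of $X_h^*$, again for all $n$ and $N$~\cite{nrp}. One may suspect that the polynomial cost of selection comes from the vanishing regularization parameter, or from asking each client for so little. The server could instead keep a small cohort, query it at length, and solve the selection problem from its data. We ask whether any such strategy can work: how many clients must contribute before the selected solution can be identified at all?

\medskip\noindent{\bf Our contributions.} We answer this question up to constant factors, in the worst case over $n$ and $N$, for smooth convex local losses with a common minimizer and for every order $\kappa\ge2$. Table~\ref{tab:main} summarizes the results.

First, we prove that every protocol needs $\Omega(\epsilon^{-\kappa})$ clients when $f$ is convex and $\Omega(\epsilon^{-(\kappa-1)})$ clients when $f$ is strongly convex (Theorem~\ref{thm:lower}). There is no limit on rounds, message size, or computation. The function $f$ is known to the server, and nothing is noisy. For $\kappa=2$, this separates selection from training exponentially. The hard instances have dimension exponential in a power of $1/\epsilon$, so the result concerns dimension-free guarantees, such as those of~\cite{source}.

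Second, we show that the lower bounds are attained, including their dependence on the problem constants, by a restarted variant of StR-FedAvg that asks each sampled client for one gradient step (Theorem~\ref{thm:upper}). This part uses standard arguments.

The lower bound has to overcome a basic obstacle. Under quadratic growth, every point outside $X_h^*$ is rejected by a constant fraction of the clients. Hence any two instances with different solution sets can be told apart from a constant number of clients, and no fixed pair of instances gives the bound. We construct a family in which the instance that can be confused with the true one depends on which clients were contacted.

\begin{table}[t]
\centering\small
\caption{Dependence on $\epsilon$ of dimension-free bounds. The last two columns count clients under Assumptions~\ref{as:inner}--\ref{as:outer}. The bounds of~\cite{source} count rounds and do not assume a common minimizer.}\label{tab:main}
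\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
{\bf Task} & {\bf Error} & {\bf Rounds in~\cite{source}} & {\bf Clients, $\kappa=2$} & {\bf Clients, $\kappa>2$}\\ \hline
Training & $\E[\dist(\bullet,X_h^*)]$ & -- & $\bigO(\log(1/\epsilon))$ & $\bigO(\epsilon^{-(\kappa-2)})$\\ \hline
Selection, str.\ cvx.\ $f$ & $\E|f(\bullet)-f^*|$ & $\bigO(\epsilon^{-3\kappa})$ & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-(\kappa-1)})$\\ \hline
Selection, cvx.\ $f$ & $\E|f(\bullet)-f^*|$ & $\bigO(\epsilon^{-4\kappa})$ & $\Theta(\epsilon^{-2})$ & $\Theta(\epsilon^{-\kappa})$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent{\bf Related work.} With exact gradients of $h$, accelerated penalty methods solve~\eqref{eq:problem} for convex $f$ in $\bigO(\epsilon^{-\kappa/2})$ iterations~\cite{chen}. In FL, each such gradient involves all clients. Without an error bound, zero-respecting methods cannot approximate $f^*$~\cite{zhang}. Oracle lower bounds are also known for single-level finite sums~\cite{ws} and for single-level FL under interpolation~\cite{novoselov}. They count local queries, whereas a client in our model reveals its whole function.

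For $h_i=\frac12\dist^2(\cdot,C_i)$, problem~\eqref{eq:problem} is optimization over an intersection of many convex sets, and quadratic growth is the stochastic linear regularity condition of~\cite{nedic,nrp}. Methods that sample $m$ constraints have error of order $m^{-1/2}$ for convex objectives and $m^{-1}$ for strongly convex ones, in some cases up to logarithms~\cite{wb,pn,fercoq,cn}. These rates are optimal when the objective is noisy, as noted in~\cite{fercoq}, but that argument does not apply to a known objective. The closest lower bound that we know is due to Pang~\cite{pang}. It treats algorithms that explore the sets by projections, under a regularity condition stated with the largest distance to a set. That condition, unlike the averaged one, does not make a random set informative. Dimension-dependent guarantees, such as those of the scenario approach~\cite{cc}, are compatible with our bounds.

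Our construction uses the replicated secret-sharing scheme of Ito, Saito, and Nishizeki~\cite{isn}, the classical bound on the total influence of a Boolean formula with short clauses~\cite{boppana}, and the Johnson--Lindenstrauss lemma~\cite{jl}. Hiding a sample-dependent direction in a space of very high dimension is an idea from the counterexamples to empirical risk minimization in~\cite{ssss,feldman}.

\medskip\noindent{\bf Notation.} We write $[N]=\{1,\dots,N\}$, $\Pi_C$ for the Euclidean projection onto $C$, and $\conv$ for the convex hull. The optimal value of~\eqref{eq:problem} is $f^*$. For numbers $b_1,\dots,b_M$, let $\rms(b_j)=(\frac1M\sum_jb_j^2)^{1/2}$. Inequalities between functions hold pointwise, and $a_+=\max\{a,0\}$. We say that vectors $u_1,\dots,u_M$ have \emph{Gram norm} at most $\Gamma$ if their Gram matrix has spectral norm at most $\Gamma$. In that case, for all scalars $b_j$ and all vectors $a$,
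\begin{align}\label{eq:gram}
\|\textstyle\sum_jb_ju_j\|^2\le\Gamma\sum_jb_j^2\qquad\text{and}\qquad\sum_j\ip{a}{u_j}^2\le\Gamma\|a\|^2 .
\end{align}
Constants in $\bigO(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $\kappa$.

\section{Participation model and proposed algorithm}
\subsection{Protocols with $m$ clients}
An \emph{$m$-client protocol} is a randomized procedure that knows $n$, $N$, and the problem constants. It contacts at most $m$ distinct clients, which it may choose adaptively. A contacted client $i$ reveals the functions $f_i$ and $h_i$ completely. The protocol then outputs a point $\hat x$. This covers every FL method that involves at most $m$ clients, whatever its local solver and its number of rounds.

\subsection{Restarted regularized FedAvg}
Algorithm~\ref{alg:main} is StR-FedAvg~\cite{source} with one client and one local step per round, and with three changes. The stepsize is constant, the iterates are projected onto the ball $X:=\{x:\|x\|\le D\}$, and the regularization parameter is lowered in stages. The constants are defined in Section~\ref{sec:main}. When $\mu_f=0$, we read $Q_\ell$ as $4D^2$.

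\begin{algorithm}[ht]
\caption{Restarted regularized FedAvg}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf input:} accuracy $\epsilon\in(0,GD]$. Set $\gamma:=1/(2L_h)$, $J:=\lfloor\log_2(10GD/\epsilon)\rfloor$, and $\hat x:=0$.
\For{$\ell=0,\dots,J$}
\State $\epsilon_\ell:=2^{J-\ell}\epsilon/10$, \ $\eta_\ell:=\alpha\epsilon_\ell^{\kappa-1}/(2G^\kappa)$, \ $Q_\ell:=\min\{4D^2,16\epsilon_\ell/\mu_f\}$
\State $R_\ell:=\lceil L_hQ_\ell/(\eta_\ell\epsilon_\ell)\rceil$, \ $x^0:=\hat x$
\For{$t=0,\dots,R_\ell-1$}
\State sample $i\in[N]$ uniformly and set $x^{t+1}:=\Pi_X[x^t-\gamma(\nabla h_i(x^t)+\eta_\ell\nabla f_i(x^t))]$
\EndFor
\State $\hat x:=\frac1{R_\ell}\sum_{t=0}^{R_\ell-1}x^t$
\EndFor
\State {\bf return} $\hat x$
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
We first state the assumptions, and then the lower and upper bounds.

\begin{assumption}\label{as:inner}
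Each $h_i$ is convex and $L_h$-smooth, and $h_1,\dots,h_N$ have a common minimizer. We normalize $\min h_i=0$, so that every $h_i$ vanishes on $X_h^*$.
\end{assumption}

\begin{assumption}\label{as:growth}
For some $\kappa\ge2$, $D>0$, and $0<\alpha\le L_hD^{2-\kappa}$, we have $h(x)\ge\alpha\dist^\kappa(x,X_h^*)$ whenever $\dist(x,X_h^*)\le D$.
\end{assumption}

\begin{assumption}\label{as:outer}
Each $f_i$ is differentiable, and $f$ is $\mu_f$-strongly convex, where $\mu_f=0$ means convex. Problem~\eqref{eq:problem} has a solution $x^*\in X$, and $\frac1N\sum_i\|\nabla f_i(x)\|^2\le G^2$ for all $x\in X$.
\end{assumption}

\begin{remark}
Smoothness gives $h\le\frac{L_h}2\dist^2(\cdot,X_h^*)$. Unless $h\equiv0$, orders $\kappa<2$ are therefore impossible, orders $\kappa>2$ can hold only at bounded distance from $X_h^*$, and the upper bound on $\alpha$ is automatic.
\end{remark}

The number of clients is governed by the quantity
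\[
\m(\epsilon):=\frac{L_hD^2G^\kappa}{\alpha\,\epsilon^{\kappa-1}\,(\epsilon+\mu_fD^2)} .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\kappa\ge2$ there is $c_\kappa>0$ with the following property. Let $c_0:=1/6000$, and suppose that $\alpha D^{\kappa-2}\le c_0L_h$, $0\le\mu_f\le G/(2D)$, and $0<\epsilon\le c_0GD$. There is a finite family of instances satisfying Assumptions~\ref{as:inner}--\ref{as:outer}, all with the same $N$, the same dimension $n\le\exp(\bigO((GD/\epsilon)^4))$, and the same linear or quadratic function $f_1=\dots=f_N=f$, such that every $m$-client protocol with $m\le c_\kappa\m(\epsilon)$ satisfies the following.

\smallskip\noindent(i) On some instance, $\E|f(\hat x)-f^*|>\epsilon$.

\noindent(ii) If also $\epsilon\le c_0\mu_fD^2$, then on some instance, $\mu_f\E\|\hat x-x^*\|^2\ge\epsilon/60$.

\smallskip\noindent Each local loss has the form $\frac{L_h}{2}\dist^2(\cdot,C)$ for a polyhedron $C$. For $\kappa=2$, the growth inequality holds on all of $\R^n$.
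\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:inner}--\ref{as:outer} hold and let $0<\epsilon\le GD$. Algorithm~\ref{alg:main} samples at most $84\cdot10^\kappa\,\m(\epsilon)$ clients, and its output satisfies
\[
\E|f(\hat x)-f^*|\le\epsilon,\quad \E[\dist(\hat x,X_h^*)]\le\epsilon/G,\quad \E[h(\hat x)]\le\alpha(\epsilon/G)^\kappa,\quad \mu_f\E\|\hat x-x^*\|^2\le\epsilon .
\]
\end{theorem}

For comparison, we record the standard bound for training (cf.~\cite{nrp} for $\kappa=2$).

\begin{proposition}[Training]\label{prop:train}
Let Assumptions~\ref{as:inner} and~\ref{as:growth} hold, with $\dist(0,X_h^*)\le D$. Starting from $x^0=0$, sample $i$ uniformly and set $x^{t+1}=x^t-\nabla h_i(x^t)/L_h$. For $0<\epsilon\le D$, we have $\E[\dist(x^m,X_h^*)]\le\epsilon$ once $m\ge\frac{L_h}{\alpha}\ln\frac D\epsilon$ if $\kappa=2$, and once $m\ge\frac{L_h}{(\kappa-2)\alpha}\epsilon^{2-\kappa}$ if $\kappa>2$.
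\end{proposition}

\begin{remark}[Communication rounds]
On the instances of Theorem~\ref{thm:lower}, a method that reaches at most $S$ clients per round needs more than $c_\kappa\m(\epsilon)/S$ rounds. For bounded $S$, neither momentum, control variates, nor additional local steps can improve the dimension-free exponents.
\end{remark}

\begin{remark}[Sampled constraints]
Take $\kappa=2$ and $\alpha=c_0L_h$. Theorem~\ref{thm:lower} then shows that the rates $m^{-1/2}$ and $m^{-1}$ of constraint-sampling methods are the best dimension-free rates under linear regularity. This is so even for a known objective and an absolute regularity constant, and even among estimators that may process the sampled sets arbitrarily.
\end{remark}

\section{Complexity analysis}
We first prove the upper bound. We then develop the geometry behind the lower bound, and construct the hard instances for $\kappa>2$ and for $\kappa=2$.

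\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $d(x)=\dist(x,X_h^*)$. Fix a stage $\ell$, put $\eta=\eta_\ell$, and note that $\epsilon_\ell\le GD$. For all $x$,
\begin{align}\label{eq:two}
h(x)\ge2\eta\,(Gd(x)-\epsilon_\ell),\qquad f(x)-f^*\ge\tfrac{\mu_f}2\|x-x^*\|^2-Gd(x).
\end{align}
The first inequality is trivial if $d(x)\le\epsilon_\ell/G$. Otherwise, convexity on the segment from $\Pi_{X_h^*}[x]$ to $x$ and Assumption~\ref{as:growth} give $h(x)\ge\alpha(\epsilon_\ell/G)^{\kappa-1}d(x)=2\eta Gd(x)$. The second follows, as in~\cite{source}, from strong convexity and $\ip{\nabla f(x^*)}{\Pi_{X_h^*}[x]-x^*}\ge0$.

Suppose that the stage starts with $\E\|x^0-x^*\|^2\le Q_\ell$. Since $x^*$ minimizes $h_i$, we have $\ip{\nabla h_i(x)}{x-x^*}\ge h_i(x)+\|\nabla h_i(x)\|^2/(2L_h)$. With $\gamma=1/(2L_h)$, this yields
\[
\E\|x^{t+1}-x^*\|^2\le\E\|x^t-x^*\|^2-2\gamma\,\E[h(x^t)+\eta(f(x^t)-f^*)]+2\gamma^2\eta^2G^2 .
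\]
Summing over $t$ and using Jensen's inequality, the output of the stage satisfies
\begin{align}\label{eq:stage}
\E[h(\hat x)+\eta(f(\hat x)-f^*)]\le\frac{L_hQ_\ell}{R_\ell}+\frac{\eta^2G^2}{2L_h}\le2\eta\epsilon_\ell ,
\end{align}
where we used $\alpha(\epsilon_\ell/G)^{\kappa-2}\le L_h$. Inserting~\eqref{eq:two} into~\eqref{eq:stage} gives
\begin{align}\label{eq:stage2}
G\,\E[d(\hat x)]+\tfrac{\mu_f}2\E\|\hat x-x^*\|^2\le4\epsilon_\ell .
\end{align}
As $\hat x,x^*\in X$, the next stage starts with mean squared error at most $Q_{\ell+1}$. The gradient bound on $X$ forces $\mu_f\le G/D$, and $\epsilon_0>GD/2$. Hence $Q_0=4D^2$, which starts the induction.

By~\eqref{eq:two}--\eqref{eq:stage2}, the last stage has $\E|f(\hat x)-f^*|\le\E[f(\hat x)-f^*]+2G\,\E[d(\hat x)]\le10\epsilon_J$ and $\E[h(\hat x)]\le6\eta_J\epsilon_J$. The four bounds follow from $\epsilon_J=\epsilon/10$.

Finally, $Q_\ell(\epsilon_\ell+\mu_fD^2)\le20\epsilon_\ell D^2$ and $\m(\epsilon_\ell)\ge\m(GD)\ge\frac12$, so $R_\ell\le42\,\m(\epsilon_\ell)$. Since $\m(2\epsilon)\le\m(\epsilon)/2$, the total is at most $84\,\m(\epsilon/10)\le84\cdot10^\kappa\m(\epsilon)$.
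\end{proof}

\subsection{A geometric secret-sharing scheme}\label{sec:geometry}
Theorem~\ref{thm:lower} is invariant under rescaling $x$, $f$, and $h$. From now on we take $L_h=1$, $D=3$, and $G=2$, so that $\mu:=\mu_f\le\frac13$. Define
\begin{align}\label{eq:param}
H:=10\epsilon\le\tfrac1{100},\qquad \pi:=H(H+\mu),\qquad r:=H/\sqrt\pi,\qquad k:=\lfloor1/(100\pi)\rfloor .
\end{align}
Then $r\le1$, $\mu r^2\le H$, $k\ge2$, $k\pi\le\frac1{100}$, and $H\ge\pi\ge\frac1{200k}$. We use $M$ \emph{labels}, where $M$ is a multiple of $2k$ chosen as follows.

\smallskip\noindent[Case $\kappa>2$] $M$ is the smallest such multiple with $M\ge H^{-2}k^{2/(\kappa-2)}$.

\noindent[Case $\kappa=2$] $M:=2k\beta^{-8}$, where $\beta:=1/(8k4^k)$.

\smallskip\noindent In both cases $M\ge10^4$ and $\log M=\bigO(k)$. We put $\tau:=M^{-2}$.

\medskip\noindent{\bf Secrets and shares.} Let $\mathcal I$ be the set of $k$-element subsets of $[M]$. A \emph{secret} is a string $s\in\{0,1\}^{\mathcal I}$. It is \emph{even} or \emph{odd} according to the sum of its bits. For $U\subseteq[M]$, let
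\[
s[U]:=(s_I)_{I\in\mathcal I,\ I\cap U=\emptyset}.
\]
The \emph{share} of label $j$ is the pair $(j,s[\{j\}])$. We write $s'\sim_js$ if $s'$ and $s$ give label $j$ the same share. Thus
\begin{align}\label{eq:share}
s'\sim_js\quad\Longleftrightarrow\quad j\in I\ \text{ for every $I$ with } s'_I\ne s_I .
\end{align}
In particular, any $k$ shares miss some bit, and so they say nothing about the parity of $s$~\cite{isn}.

For $\mathcal J\subseteq\mathcal I$, let $B_{\mathcal J}$ be the family of all $U\subseteq[M]$ that meet every $I\in\mathcal J$. Let $\mathcal B$ consist of all the families $B_{\mathcal J}$ and the empty family. It is closed under intersection. We call its members \emph{proper}, except for the full family $2^{[M]}$. The agreement family
\[
A(s,s'):=\{U:s[U]=s'[U]\}
\]
equals $B_{\mathcal J}$ for $\mathcal J=\{I:s_I\neq s'_I\}$. It is proper when $s\ne s'$.

Now let $U$ contain each label independently with probability $\pi$, and define
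\[
P(B):=\mathbb P[U\in B],\qquad \iota_j(B):=\mathbb P[U\cup\{j\}\in B]-P(B).
\]
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:influence}
Every $B\in\mathcal B$ satisfies $\iota_j(B)\ge0$ for all $j$, and $\sum_j\iota_j(B)\le k$. If $B$ is proper, then $P(B)\le k\pi$.
\end{lemma}

\begin{lemma}\label{lem:geometry}
In a Euclidean space of dimension $M^{\bigO(k)}$ there are vectors $y_{s,B}$ and $g_{s,j}$, for all secrets $s$, all $B\in\mathcal B$, and all $j\in[M]$, with the following properties. Here $\theta_s:=y_{s,2^{[M]}}$.

\smallskip\noindent(a) The vector $\sqrt\pi\,\theta_s+g_{s,j}$ depends only on the share of label $j$.

\noindent(b) For all $s,s',B,j$, with $A=A(s,s')$,
\[
|\ip{\theta_s}{y_{s',B}}-P(B\cap A)|\le\tau,\qquad|\ip{g_{s,j}}{y_{s',B}}-\sqrt\pi\,\iota_j(B\cap A)|\le\tau .
\]
(c) We have $y_{s,\emptyset}=0$ and $\|y_{s,B}\|^2\le1+\tau$. The vectors $\theta_s,g_{s,1},\dots,g_{s,M}$ have Gram norm at most $2$.

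\noindent(d) If $s^j\sim_js$ and $B_j\in\mathcal B$ for each $j\in[M]$, then the $M$ vectors $y_{s^j,B_j}-y_{s,B_j\cap A(s,s^j)}$ have Gram norm at most $2k$.
\end{lemma}

By (a) and (c), a share reveals a faint copy of $\theta_s$ plus a noise vector $g_{s,j}$, and the noise averages out over the labels. By (b) and Lemma~\ref{lem:influence}, the noise is one-sided: up to $\tau$, it has a nonnegative inner product with every $y_{s',B}$. A client can therefore use its noisy copy in a constraint without cutting off any solution.

\medskip\noindent{\bf Form of the instances.} The variable is $x=(z,y,v)$. The block $y$ lies in the space of Lemma~\ref{lem:geometry}. The block $z$ is a function on a finite set $\mathcal Z$, with inner product $\ip{z}{z'}=\frac1{|\mathcal Z|}\sum_{\omega\in\mathcal Z}z(\omega)z'(\omega)$, so that $\|\one\|=1$. The outer objective and the intended solution set are
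\begin{align}\label{eq:form}
f(x):=-\ip{\one}{z}+\tfrac\mu2\|x\|^2,\qquad C_s:=\{(z,y,v):\ y\in Y_s,\ z\le T_sy,\ v=v_s\}.
\end{align}
The polytope $Y_s$, the linear map $T_s$, and the vector $v_s$ are specified below. Every client holds a polyhedron $C\supseteq C_s$ and has the loss $\frac12\dist^2(\cdot,C)$, so Assumption~\ref{as:inner} holds. For each $j\in[M]$ there is one \emph{labelled} client, whose polyhedron $C_{s,j}$ depends only on the share of $j$. Put $p_0:=350\,\alpha(6H)^{\kappa-2}$ and $N:=\lfloor M/p_0\rfloor$. Since $\alpha3^{\kappa-2}\le c_0$, the fraction $p:=M/N$ of labelled clients satisfies
\begin{align}\label{eq:p}
p_0\le p\le2p_0\le\tfrac14 .
\end{align}
To verify the growth condition, we fix $s$ and $x$ and write
\[
d:=\dist(x,C_s),\qquad x_j=(z_j,y_j,v_j):=\Pi_{C_{s,j}}[x],\qquad\delta:=\rms(\|x-x_j\|).
\]
The labelled clients contribute $p\delta^2/2$ to $h(x)$.

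\subsection{Hard instances for $\kappa>2$}\label{sec:big}
Here $|\mathcal Z|=1$, so $z$ is a scalar, and the block $v$ is absent. Let
\[
Y_s=Y:=r\conv(\{0\}\cup\{\theta_{s'}:s'\text{ even}\}),\qquad T_sy:=\sqrt\pi\ip{\theta_s}{y}.
\]
The labelled clients hold
\[
C_{s,j}:=\{(z,y):\ y\in Y,\ z\le\ip{\sqrt\pi\,\theta_s+g_{s,j}}{y}+\tau\}.
\]
A further $M/k$ \emph{omniscient} clients hold $C_s$ itself. The remaining clients, at least $N/2$ in number, hold $C^0:=\{(z,y):y\in Y,\ z\le2H\}$, which does not depend on $s$. Lemmas~\ref{lem:influence} and~\ref{lem:geometry}(b) give $\ip{g_{s,j}}{y}\ge-\tau$ and $-H\le T_sy\le2H$ on $Y$. Hence all these sets contain $C_s$.

\begin{proposition}\label{prop:big}
For these instances, $X_h^*=C_s$ and Assumption~\ref{as:growth} holds.
\end{proposition}

\begin{proof}
The omniscient clients give $h(x)\ge pd^2/(2k)$, so $X_h^*=C_s$. Let $\bar x=(\bar z,\bar y)$ be the average of the $x_j$, and let $\bar g$ be the average of the $g_{s,j}$. Then $\bar y\in Y$, $\|x-\bar x\|\le\delta$, and $\rms(\|y_j-\bar y\|)\le\delta$. Lemma~\ref{lem:geometry}(c) gives $\|g_{s,j}\|\le\sqrt2$ and $\|\bar g\|\le\sqrt{2/M}$. Averaging the constraints of the labelled clients, we obtain
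\[
\bar z-T_s\bar y\le\tfrac1M\textstyle\sum_j\ip{g_{s,j}}{y_j-\bar y}+\ip{\bar g}{\bar y}+\tau\le2\delta+3/\sqrt M .
\]
Thus $d\le3\delta+3/\sqrt M$. Also $d\le\dist(x,C^0)+3H$. We consider three ranges of $d$.

If $6H\le d\le3$, then $\dist(x,C^0)\ge d/2$, so $h(x)\ge d^2/16\ge\alpha d^\kappa$.

If $6/\sqrt M\le d\le6H$, then $\delta\ge d/6$, so $h(x)\ge pd^2/72\ge\alpha(6H)^{\kappa-2}d^2\ge\alpha d^\kappa$.

If $d\le6/\sqrt M$, then $d^{\kappa-2}\le(6H)^{\kappa-2}/k$ by the choice of $M$, so $h(x)\ge pd^2/(2k)\ge\alpha d^\kappa$.
\end{proof}

\subsection{Hard instances for $\kappa=2$}\label{sec:two}
Quadratic growth requires the same constant at all distances. Rare omniscient clients therefore no longer help, and we must prove $d=\bigO(\delta)$ with no additive error. We use two devices. The constraint on $z$ is split into many constraints, so that a client can supply its noise term by reweighting them, with weights that average exactly to one. The block $v$ is a tag that lets us absorb the remaining small errors. Both rely on the following lemma, which is proved in the appendix.

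\begin{lemma}\label{lem:random}
(a) There are a set $\mathcal Z$ with $|\mathcal Z|\le M^{\bigO(k)}$ and functions $\xi_c:\mathcal Z\to\{-\beta,1/\beta\}$, one for every possible share $c$, such that the following holds. The average over $\mathcal Z$ of any product of at most four of these functions, with repetitions allowed, is within $\tau$ of the corresponding expectation for independent mean-zero random variables with values in $\{-\beta,1/\beta\}$.

\noindent(b) For every integer $Q\ge2$, there are $Q$ unit vectors in dimension $\bigO(\log Q)$ with pairwise inner products at most $\frac12$.
\end{lemma}

Any function $\xi$ with values in $\{-\beta,1/\beta\}$ satisfies
\begin{align}\label{eq:square}
\xi^2=1+(\beta^{-1}-\beta)\,\xi ,
\end{align}
so the random variables in part (a) have variance one. Write $\xi_{s,j}$ for the function attached to the share of $j$ under $s$. The functions $\one,\xi_{s,1},\dots,\xi_{s,M}$ have Gram norm at most $1+(M+1)\tau\le2$. Define
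\[
T_sy:=\sqrt\pi\ip{\theta_s}{y}\one+\textstyle\sum_{j=1}^M\ip{g_{s,j}}{y}\,\xi_{s,j},\qquad Y_s:=r\conv\{y_{s,B}:B\in\mathcal B_s\},
\]
where $\mathcal B_s=\mathcal B$ if $s$ is even, and $\mathcal B_s$ is the set of proper members of $\mathcal B$ if $s$ is odd. By~\eqref{eq:gram} and Lemma~\ref{lem:geometry}(c), $\|T_s\|\le2$.

For the tag, split $[M]$ into $2k$ groups of equal size, and let $\mathcal U$ be the set of unions of $k$ groups. Then $|\mathcal U|\le4^k$, every $U\in\mathcal U$ has $M/2$ elements, and every $I\in\mathcal I$ is disjoint from some $U\in\mathcal U$. For each $U\in\mathcal U$, take unit vectors $u_{U,\sigma}$ as in Lemma~\ref{lem:random}(b), indexed by the possible values $\sigma$ of $s[U]$. Set
\[
v_s:=|\mathcal U|^{-1/2}\,(u_{U,s[U]})_{U\in\mathcal U}.
\]
Then $\|v_s\|=1$. Distinct secrets differ in at least one of these components, so
\begin{align}\label{eq:tag}
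\ip{v_s}{v_s-v_{s'}}\ge\tfrac12\,4^{-k}\qquad\text{for all }s'\ne s .
\end{align}

This defines $C_s$ through~\eqref{eq:form}. The labelled clients hold
\[
C_{s,j}:=\conv\big(\textstyle\bigcup_{s'\sim_js}C_{s'}\big).
\]
This set is a polyhedron, because every $C_{s'}$ is a polytope plus the same cone $\{(z,0,0):z\le0\}$. It depends only on the share of $j$. All other clients hold the whole space.

\begin{proposition}\label{prop:two}
For every $s$ and $x$, we have $d^2\le175\,\delta^2$. Consequently $X_h^*=C_s$, and $h(x)\ge\alpha d^2$ for all $x$.
\end{proposition}

\begin{proof}
The second claim follows from the first, since $h(x)=p\delta^2/2$ and $p\ge350\alpha$.

By the definition of $C_{s,j}$, there is a probability distribution on pairs $(s',B)$ with $s'\sim_js$ and $B\in\mathcal B_{s'}$, whose expectation $\E_j$ satisfies
\[
y_j=r\,\E_j[y_{s',B}],\qquad z_j\le r\,\E_j[T_{s'}y_{s',B}],\qquad v_j=\E_j[v_{s'}].
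\]
Let $\vartheta_j$ be the probability that it gives to $s'\neq s$.

\medskip\noindent\emph{Step 1: the tag.} If $j\in U$ and $s'\sim_js$, then $s'[U]=s[U]$. So each component of $v_j$ equals the corresponding component of $v_s$ for at least half of the labels $j$. This gives $\|v-v_s\|^2\le2\delta^2$. By~\eqref{eq:tag}, $\vartheta_j\le2\cdot4^k\|v_s-v_j\|$. Therefore
\begin{align}\label{eq:theta}
\rms(\vartheta_j)\le2\cdot4^k(1+\sqrt2)\,\delta\le5\cdot4^k\delta .
\end{align}

\noindent\emph{Step 2: the block $y$.} Define
\[
y^0:=\tfrac rM\textstyle\sum_j\E_j[y_{s,B\cap A(s,s')}].
\]
The family $B\cap A(s,s')$ equals $B\in\mathcal B_s$ when $s'=s$, and is proper otherwise. Hence $y^0\in Y_s$. The difference $y_{s',B}-y_{s,B\cap A(s,s')}$ vanishes when $s'=s$. Its expectation under $\E_j$ is therefore $\vartheta_j$ times a convex combination of vectors of the kind in Lemma~\ref{lem:geometry}(d). By that lemma, convexity of the norm, and~\eqref{eq:theta},
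\[
\big\|\tfrac1M\textstyle\sum_jy_j-y^0\big\|\le\sqrt{2k/M}\,\rms(\vartheta_j)\le5\cdot4^k\beta^4\delta\le\delta .
\]
It follows that $\|y-y^0\|\le2\delta$.

\medskip\noindent\emph{Step 3: reweighting the constraints on $z$.} Let $a:=(z-T_sy)_+$. Write $\xi_j=\xi_{s,j}$ and $\bar\xi=\frac1M\sum_j\xi_j$, so that $\|\bar\xi\|\le\sqrt{2/M}$. Define functions on $\mathcal Z$ by
\[
w_j:=\begin{cases}1+\xi_j-\bar\xi&\text{where }|\bar\xi|\le\beta,\\ 1&\text{elsewhere.}\end{cases}
\]
They satisfy
\begin{align}\label{eq:weights}
w_j\ge0,\qquad\tfrac1M\textstyle\sum_jw_j=1,\qquad\tfrac1M\sum_jw_j^2\le3,\qquad|w_j-1-\xi_j|\le|\bar\xi|/\beta^2 .
\end{align}
The third relation holds because~\eqref{eq:square} gives $\frac1M\sum_j\xi_j^2\le2$ where $|\bar\xi|\le\beta$. The fourth holds because $|\xi_j|\le1/\beta\le|\bar\xi|/\beta^2$ elsewhere. In particular, $\rms(\|aw_j\|)\le\sqrt3\|a\|$. Set
\[
\Delta_j:=\max\big\{\ip{aw_j}{(T_{s'}-T_s)y_{s',B}}:\ s'\sim_js,\ B\in\mathcal B\big\}\ge0 .
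\]
Since $aw_j\ge0$ and $r\le1$, we have $\ip{aw_j}{z_j-T_sy_j}\le\vartheta_j\Delta_j$. The map $x\mapsto z-T_sy$ is $\sqrt5$-Lipschitz. Hence
\begin{align}\label{eq:a}
\|a\|^2=\tfrac1M\textstyle\sum_j\ip{aw_j}{z-T_sy}\le\sqrt{15}\,\|a\|\,\delta+\rms(\vartheta_j)\rms(\Delta_j).
\end{align}

\noindent\emph{Step 4: the bound $\rms(\Delta_j)\le4^{-k}\|a\|$.} Fix $j$, a secret $s'\neq s$ with $s'\sim_js$, and $B\in\mathcal B$. Write $A=A(s,s')$. By Lemma~\ref{lem:geometry}(b), the function $(T_{s'}-T_s)y_{s',B}$ differs pointwise by at most $4/(M\beta)\le\beta$ from $\sqrt\pi\,Z_0$, where
\[
Z_0:=q+\textstyle\sum_l\iota_l(B)\,\xi_{s',l}-\sum_l\iota_l(B\cap A)\,\xi_l,\qquad q:=P(B)-P(B\cap A)\in[0,1].
\]
Let $\Lambda:=\{l:s'\sim_ls\}$. Then $j\in\Lambda$, and $|\Lambda|\le k$ by~\eqref{eq:share}. For $l\in\Lambda$ we have $\xi_{s',l}=\xi_l$. Moreover, every set that contains such an $l$ belongs to $A$, so $\iota_l(B\cap A)=\iota_l(B)+q$. Therefore
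\[
Z_0=q\big(1-\textstyle\sum_{l\in\Lambda}\xi_l\big)+\sum_{l\notin\Lambda}\iota_l(B)\,\xi_{s',l}-\sum_{l\notin\Lambda}\iota_l(B\cap A)\,\xi_l .
\]
Using $\xi_l\ge-\beta$ and Lemma~\ref{lem:influence}, we obtain
\begin{align}\label{eq:Z}
(T_{s'}-T_s)y_{s',B}\le\sqrt\pi\,Z_1+2k\beta,\qquad Z_1:=q(1-\xi_j)+\textstyle\sum_{l\notin\Lambda}\iota_l(B)\,\xi_{s',l},
\end{align}
and $|Z_1|\le2k/\beta$.

Call a share \emph{false} if it is not one of the $M$ shares of $s$. Let $W_j$ be the set of false shares that belong to some secret $s'\sim_js$, and let $c_j$ attain
\[
b_j:=\max_{c\in W_j}|\ip{a}{(1+\xi_j)\xi_c}| .
\]
The shares in the sum in~\eqref{eq:Z} lie in $W_j$. By~\eqref{eq:square}, $(1+\xi_j)(1-\xi_j)=-(\beta^{-1}-\beta)\xi_j$. This cancellation of the constant term is the purpose of the weights. It gives $\ip{a(1+\xi_j)}{Z_1}\le|\ip{a}{\xi_j}|/\beta+kb_j$. With~\eqref{eq:weights} and~\eqref{eq:Z}, we conclude that
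\begin{align}\label{eq:Delta}
\Delta_j\le2k\beta\,\|aw_j\|+\frac{2k}{\beta^3}\|a\|\,\|\bar\xi\|+\frac{|\ip{a}{\xi_j}|}{\beta}+kb_j .
\end{align}

A false share disagrees with $s$ in some bit $I$. By~\eqref{eq:share}, it can belong to $W_j$ only if $j\in I$. So each share occurs at most $k$ times among $c_1,\dots,c_M$. By Lemma~\ref{lem:random}(a), the inner product of $(1+\xi_j)\xi_{c_j}$ and $(1+\xi_l)\xi_{c_l}$ is within $4\tau$ of $2$ if $j=l$, of $1$ if $j\ne l$ and $c_j=c_l$, and of $0$ otherwise. These $M$ functions thus have Gram norm at most $k+1+4/M\le3k$. By~\eqref{eq:gram},
\[
\rms(b_j)\le\sqrt{3k/M}\,\|a\|,\qquad\rms(\ip{a}{\xi_j})\le\sqrt{2/M}\,\|a\| .
\]
Substituting into~\eqref{eq:Delta} and using $\sqrt M=\sqrt{2k}\,\beta^{-4}$ gives
\[
\rms(\Delta_j)\le\Big(2\sqrt3\,k\beta+\frac{2\sqrt2\,k\beta^{-3}+\sqrt2\,\beta^{-1}+k\sqrt{3k}}{\sqrt M}\Big)\|a\|\le7k\beta\|a\|\le4^{-k}\|a\| .
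\]

\noindent\emph{Step 5: conclusion.} By~\eqref{eq:theta}, \eqref{eq:a}, and Step 4, $\|a\|\le(\sqrt{15}+5)\delta\le9\delta$. With Step 2 and $\|T_s\|\le2$, we get $\|(z-T_sy^0)_+\|\le13\delta$. The point $(\min\{z,T_sy^0\},y^0,v_s)$ belongs to $C_s$. Its squared distance from $x$ is at most $(169+4+2)\delta^2$.
\end{proof}

\subsection{Proof of the lower bound}
It remains to show that the selected solution reveals the parity of the secret. Let $f_s^*$ be the minimum of $f$ over $C_s$.

\begin{lemma}\label{lem:gap}
In both constructions, Assumption~\ref{as:outer} holds. If $s$ is even and $s'$ is odd, then $f^*_{s'}-f^*_s\ge0.46H$. If also $\mu\ge H$, the two solutions are at distance at least $r/6$.
\end{lemma}

\begin{proof}
For given $y$, the best choice of $z$ is $\min\{T_sy,1/\mu\}$, read as $T_sy$ if $\mu=0$. It has norm at most $2\|y\|$. Since $Y_s$ is compact, there is a solution with squared norm at most $5(1+\tau)+1\le D^2$. On $X$ we have $\|\nabla f\|\le1+3\mu\le G$. This verifies Assumption~\ref{as:outer}.

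Next, both constructions satisfy
\begin{align}\label{eq:height}
\ip{\one}{T_sy}\le\sqrt\pi\ip{\theta_s}{y}+\tfrac H{200}\quad\text{for }y\in Y_s,\qquad\qquad|T_s(r\theta_s)-H|\le\tfrac H{100}.
\end{align}
For $\kappa>2$ this is immediate. For $\kappa=2$, we have $|\ip{\one}{\xi_{s,j}}|\le\tau$ and $|\ip{g_{s,j}}{\theta_s}|\le\tau$. Both errors in~\eqref{eq:height} are therefore at most $2/(M\beta)=\beta^7/k\le H/200$.

Let $f_0:=\frac\mu2\|v_s\|^2$, with $f_0=0$ if the block $v$ is absent. This number does not depend on $s$. On $C_s$,
\[
f(x)-f_0=-\ip{\one}{z}+\tfrac\mu2(\|z\|^2+\|y\|^2).
\]

Suppose that $s$ is odd. Lemmas~\ref{lem:influence} and~\ref{lem:geometry}(b) give $\ip{\theta_s}{y}\le r(k\pi+\tau)$ on $Y_s$. By~\eqref{eq:height}, $\ip{\one}{z}\le H/50$ on $C_s$. The point with $z=0$ and $y=0$ is feasible. Hence $-H/50\le f_s^*-f_0\le0$, and a solution has $\frac\mu2\|y\|^2\le H/50$. If $\mu\ge H$, then $\mu r^2\ge H/2$, and so $\|y\|\le0.29\,r$.

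Suppose that $s$ is even. The point with $y=r\theta_s$ and $z=T_sy$ is feasible. By~\eqref{eq:height} and $\mu r^2\le H$,
\[
f_s^*-f_0\le-0.99H+\tfrac\mu2(1.03H^2+1.01r^2)\le-0.48H .
\]
A solution thus has $\ip{\one}{z}\ge0.48H$, and~\eqref{eq:height} gives $\|y\|\ge0.47\,r$. Comparing the two cases proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The family consists of the instances of Section~\ref{sec:big} or~\ref{sec:two}, for all secrets $s$ and all ways of numbering the $N$ clients. Propositions~\ref{prop:big} and~\ref{prop:two} and Lemma~\ref{lem:gap} verify the assumptions. The dimension is $M^{\bigO(k)}=\exp(\bigO(k^2))$, and $k\le H^{-2}$. By~\eqref{eq:param} and~\eqref{eq:p},
\[
\frac k{4p}\ge\frac1{1600\,\pi p_0}\ge c_\kappa\m(\epsilon)
\]
for a suitable $c_\kappa>0$. So it suffices to treat a protocol that contacts exactly $m\le k/(4p)$ clients.

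Draw $s$ and the numbering independently and uniformly. The \emph{role} of a client is its type, together with its label if it has one. We reveal the role of each contacted client, which can only help the protocol. Whatever the protocol has seen, a newly contacted client has a role drawn uniformly from those that remain. Hence the sequence of roles is a uniform sample without replacement, independent of $s$ and of the randomness of the protocol.

This sample contains on average $mp\le k/4$ labelled clients and at most $mp/k\le\frac14$ omniscient clients. By Markov's inequality, with probability at least $\frac12$ it contains at most $k$ labelled clients and no omniscient client.

Condition on such a sequence of roles and on the randomness of the protocol. Choose $I\in\mathcal I$ containing all the labels in the sequence. By~\eqref{eq:share}, flipping the bit $s_I$ changes none of the revealed functions, so it does not change $\hat x$. This flip pairs each even secret with an odd one, and $s$ is still uniform.

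By Lemma~\ref{lem:gap}, the average of $|f(\hat x)-f^*|$ over each pair is at least $0.23H$. The expected error over the whole family is therefore at least $0.115H>\epsilon$, which proves (i).

Under the hypothesis of (ii), we have $\mu\ge H$. The average of $\|\hat x-x^*\|^2$ over each pair is then at least $(r/12)^2$. Over the whole family, $\mu\,\E\|\hat x-x^*\|^2\ge\mu r^2/288\ge H/576\ge\epsilon/60$, which proves (ii).
\end{proof}

\section{Concluding remarks}
For smooth convex local losses with a common minimizer, we have determined the number of clients needed for optimal solution selection with a convex or strongly convex outer objective, in the worst case over $n$ and $N$. In this sense, regularized averaging with one gradient per participant cannot be improved, even by collecting all the data of the participants.

The result has three limits. The hard instances have exponential dimension, and for $\kappa=2$ also exponentially many clients, so we claim no lower bound for moderate $n$ or $N$. The upper bound uses the common minimizer. We also do not determine the participation complexity for a nonconvex outer objective, the third setting of~\cite{source}.

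\section{Appendix}
{\bf A\quad Proof of Proposition~\ref{prop:train}}
\begin{proof}
Write $d(x)=\dist(x,X_h^*)$. The point $\Pi_{X_h^*}[x]$ minimizes $h_i$, so
\[
\ip{\nabla h_i(x)}{x-\Pi_{X_h^*}[x]}\ge h_i(x)+\|\nabla h_i(x)\|^2/(2L_h).
\]
It follows that $d^2(x^{t+1})\le d^2(x^t)-2h_i(x^t)/L_h$. In particular, $d(x^t)\le D$ for all $t$. By Assumption~\ref{as:growth} and Jensen's inequality, $u_t:=\E[d^2(x^t)]$ satisfies $u_{t+1}\le u_t-(2\alpha/L_h)u_t^{\kappa/2}$.

For $\kappa=2$, this gives $u_m\le D^2\exp(-2\alpha m/L_h)$. For $\kappa>2$, convexity of $u\mapsto u^{1-\kappa/2}$ gives $u_{t+1}^{1-\kappa/2}\ge u_t^{1-\kappa/2}+(\kappa-2)\alpha/L_h$ as long as $u_{t+1}>0$. In both cases, $u_m\le\epsilon^2$ for the stated $m$.
\end{proof}

\noindent{\bf B\quad Proof of Lemma~\ref{lem:influence}}
\begin{proof}
The claims are trivial for the empty family, so let $B=B_{\mathcal J}$. This family is closed under taking supersets. Hence $\iota_j(B)=\mathbb P[U\notin B,\ U\cup\{j\}\in B]\ge0$. If $U\notin B$, then $U$ misses some $I\in\mathcal J$, and $U\cup\{j\}\in B$ forces $j\in I$. So at most $k$ of these events occur at once, which gives $\sum_j\iota_j(B)\le k$. If $B$ is proper, pick any $I\in\mathcal J$. Then $P(B)\le\mathbb P[U\cap I\ne\emptyset]\le k\pi$.
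\end{proof}

\noindent{\bf C\quad Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
We first work in a larger space. Its coordinates are the pairs $(U,\sigma)$, where $U\subseteq[M]$ and $\sigma$ is a possible value of $s[U]$. Its inner product is $\ip{y}{y'}=\E_U\sum_\sigma y(U,\sigma)y'(U,\sigma)$. For a function $\phi$ of $U$, let $J_s\phi$ have the value $\phi(U)$ at $(U,s[U])$ and the value zero elsewhere. Then
\[
\ip{J_s\phi}{J_{s'}\phi'}=\E_U\big[\phi(U)\,\phi'(U)\,1\{U\in A(s,s')\}\big].
\]
Define
\[
y_{s,B}:=J_s\big(1\{U\in B\}\big),\qquad g_{s,j}:=J_s\big((1\{j\in U\}-\pi)/\sqrt\pi\big).
\]
These vectors have norm at most one, and (b) holds with no error. By independence, $\theta_s,g_{s,1},\dots,g_{s,M}$ are orthogonal. The vector $\sqrt\pi\,\theta_s+g_{s,j}=J_s(1\{j\in U\})/\sqrt\pi$ involves $s[U]$ only for $U\ni j$, and these are substrings of $s[\{j\}]$. This proves (a).

The $j$th vector in (d) is the indicator of the coordinates $(U,s^j[U])$ with $U\in B_j$ and $s^j[U]\ne s[U]$. It has norm at most one. Consider a coordinate $(U,\sigma)$ with $\sigma\ne s[U]$, and pick a bit $I$ in which they differ. By~\eqref{eq:share}, this coordinate can be in the support of the $j$th vector only if $j\in I$. So each coordinate is used by at most $k$ of the vectors. By the Cauchy--Schwarz inequality, their Gram norm is at most $k$.

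We now reduce the dimension. The Johnson--Lindenstrauss lemma~\cite{jl}, with polarization, states that for any $Q\ge2$ vectors of norm at most one there is a linear map into dimension $\bigO(\tau^{-2}\log Q)$ that changes each of their inner products by at most $\tau$. Apply it to all the vectors $y_{s,B}$ and $g_{s,j}$, for which $\log Q=\bigO(M^k)$. Linearity preserves (a) and $y_{s,\emptyset}=0$. Part (b) and the norm bound in (c) hold with error $\tau$. The Gram norms in (c) and (d) increase by at most $(M+1)\tau\le1$ and $4M\tau\le1$, respectively.
\end{proof}

\noindent{\bf D\quad Proof of Lemma~\ref{lem:random}}
\begin{proof}
(a) Draw all values $\xi_c(\omega)$ independently, equal to $1/\beta$ with probability $\beta^2/(1+\beta^2)$ and to $-\beta$ otherwise. A product of at most four of them is bounded in absolute value by $\beta^{-4}$. By Hoeffding's inequality, its average over $\mathcal Z$ deviates from its expectation by more than $\tau$ with probability at most $2\exp(-|\mathcal Z|\tau^2\beta^8/2)$. There are at most $M2^{M^k}$ shares, and $\beta^{-8}\le M$. A union bound over all products therefore succeeds with $|\mathcal Z|=\bigO(M^{k+5})$.

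(b) Take independent uniform vectors in $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, a given pair has inner product above $\frac12$ with probability at most $e^{-b/8}$. A union bound succeeds with $b=\lceil16\ln Q\rceil$.
\end{proof}

\end{document}
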